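# Minimax Signal Thresholds for Group Variable Selection in Laplace Mixture Regression with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how weak a group of coefficients can be and still be selected in a mixture of Laplace regressions. The covariates are standard Gaussian and form $K$ groups of size $m$, of which at most $q\le K/2$ are active in each component. The number of components is fixed, the weights are bounded below, and the scales are bounded above and below. No separation between components is assumed. Put $s=qm$ and $L=m+\log K$, and let the sample size $n$ exceed a large multiple of $qL$. For any number $g\ge2$ of components, the minimax signal threshold for finding the relevant groups is $\tau=(L/n)^{1/4}((s+L)/n)^{1/12}$. For two components, the threshold for finding the support of each component is $\max(\tau,s^{1/4}n^{-5/12})$. This remains a lower bound when $g>2$.

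## Keywords

Mixture Regression, Laplace Errors, Group Selection, Minimax Lower Bound

## 1. Introduction

Mixtures of regressions, which go back to [1], describe populations in which the effect of the covariates depends on an unobserved label. Song *et al.* [2] used Laplace errors to make the fit robust, and Khalili and Chen [3] selected variables by penalizing the likelihood. Wang and Ye [4] combined Laplace errors with an adaptive sparse group Lasso. Their theorems assert $\sqrt n$-consistency and componentwise sparsity for a fixed parameter of fixed dimension.

Two lines of work bear on how far such statements can be extended. The first studies penalized estimators. It includes high-dimensional oracle inequalities [5], a group Lasso EM algorithm for separated components [6], a component-weighted sparse group Lasso [7], and consistent selection in overspecified mixtures [8]. The second drops separation. For smooth univariate mixtures with $g$ components, the minimax rate is $n^{-1/(4g-2)}$ [9] [10]. Limits of detection and selection in sparse Gaussian mixture models appear in [11] [12]. Laplace mixtures can be easier to learn, because the Laplace characteristic function decays slowly [13] [14].

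These results do not give the signal strength needed for selection in the model of [4]. We find it for standard Gaussian covariates, under conditions A1–A4 below. With $s$ and $L$ as in the abstract, define

$$\tau=\Big(\frac Ln\Big)^{1/4}\Big(\frac{s+L}{n}\Big)^{1/12},\qquad \rho=\frac{s^{1/4}}{n^{5/12}}.\tag{1}$$

For every fixed $g\ge2$, a minimal group norm of order $\tau$ is necessary and sufficient for recovering the groups that are active in some component. For $g=2$, the threshold for recovering the supports of the individual components is

$$\tau\vee\rho\asymp\begin{cases}L^{1/3}n^{-1/3},& s\le L,\\ L^{1/4}s^{1/12}n^{-1/3},& L\le s\le L^{3/2}\sqrt n,\\ s^{1/4}n^{-5/12},& s\ge L^{3/2}\sqrt n.\end{cases}\tag{2}$$

Thus no penalty or tuning rule selects uniformly at the scale $(L/n)^{1/2}$ familiar from a single regression [15]. Moreover, the threshold grows polynomially with the number of other active coefficients, even when they are strong and their positions are known. These coefficients hide the kink of the Laplace density. Their differences between components hide it at scale $(s/n)^{1/3}$, which produces $\tau$. Their common part hides it at scale $(s/n)^{1/2}$, which produces $\rho$.

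Section 2 describes the model. Section 3 proves the lower bounds, and Section 4 constructs the selectors. Section 5 concludes.

## 2. Model Overview

### 2.1. Laplace Mixture Regression with Grouped Covariates

We observe $n$ independent copies of $(x,y)$, where

$$y=\alpha_j+x^{\mathrm T}\beta_j+\sigma_j\varepsilon\quad\text{with probability }\pi_j,\qquad j=1,\dots,g,\tag{3}$$

and $\varepsilon$ has density $f(u)=e^{-|u|}/2$. This is the model of [4], with the scales divided by $\sqrt2$. The $p=Km$ covariates form $K$ groups of size $m$, and $\beta_j^{[k]}$ is the $k$th block of $\beta_j$. Taking $m=1$ gives selection of individual variables. We write $\Psi$ for the full parameter, $\theta_j=(\alpha_j,\beta_j)$, and $\Theta=\{\theta_1,\dots,\theta_g\}$.

We use the following conditions.

**A1.** $x\sim N(0,I_p)$, and $x$, $\varepsilon$ and the label are independent.

**A2.** $\pi_j\ge\pi_0$ and $B^{-1}\le\sigma_j\le B$, where $g\ge2$, $0<\pi_0\le1/(2g)$ and $B\ge1$ are fixed.

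**A3.** Each $\beta_j$ has at most $q$ nonzero blocks, and each nonzero block has Euclidean norm at least $t$.

**A4.** $K\ge2q$ and $n\ge C_0qL$, where $L=m+\log K$ and $C_0$ is a sufficiently large constant.

Gaussian covariates with a known, nonsingular, block diagonal covariance reduce to A1 by whitening each group. The norms in A3 are then taken after whitening.

### 2.2. Two Selection Problems

Let $S_j=\{k:\beta_j^{[k]}\ne0\}$. The two targets are $S=\bigcup_jS_j$ and $\mathcal S=\{S_1,\dots,S_g\}$. Their minimax error probabilities are

$$\mathcal E(t)=\inf_{\hat S}\sup_\Psi P_\Psi(\hat S\ne S),\qquad \mathcal E^*(t)=\inf_{\hat{\mathcal S}}\sup_\Psi P_\Psi(\hat{\mathcal S}\ne\mathcal S),$$

where $\Psi$ ranges over the parameters satisfying A2 and A3. Since $\mathcal S$ determines $S$, we have $\mathcal E^*\ge\mathcal E$.

With $s=qm$, put

$$h=\Big(\frac{s+L}n\Big)^{1/3},\qquad\text{so that}\quad \tau^4=\frac{hL}n,\quad \Big(\frac Ln\Big)^{1/3}\le\tau\le h\le\Big(\frac2{C_0}\Big)^{1/3}.\tag{4}$$

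Constants, including those in $\lesssim$ and $\asymp$, depend only on $g,\pi_0,B$ and, in Section 4, on the error level $\eta$. The constant $C_0$ is chosen last.

### 2.3. The Kink of the Laplace Density

Let $\phi_H$ be the $N(0,H^2)$ density, $f_H=f*\phi_H$, and $\kappa=f-f_H$.

**Lemma 1.** *Let $F$ be a mixture of translates of $f$, and let $R_d(y)=F(y+d)-F(y)-dF'(y)$. Then*

$$|F'|\le F,\qquad\int|R_d|\le d^2,\qquad\int R_d^2/F\lesssim|d|^3e^{3|d|}.\tag{5}$$

*For $0<H\le1$ we have $f_H\ge f/e$, $\int\kappa=0$, and*

$$|\kappa|\lesssim Hf,\qquad\int|\kappa|\le H^2,\qquad\int\kappa^2/f\lesssim H^3,\qquad\int(f_H''')^2/f\lesssim H^{-3}.\tag{6}$$

**Proof.** As a distribution, $f''=f-\delta_0$, which has total variation 2. Also $e^{-|d|}\le f(y+d)/f(y)\le e^{|d|}$. For $F=f$, Taylor's formula therefore gives $\int|R_d|\le d^2$ and

$$|R_d(y)|\le\tfrac12d^2e^{|d|}f(y)+|d|\,1\{|y|\le|d|\}.$$

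This proves (5) for $f$. The triangle and Cauchy–Schwarz inequalities extend it to mixtures.

Now $f_H(y)=Ef(y+HZ)$ with $Z\sim N(0,1)$. The ratio bound gives $f_H\ge f/e$ and $|\kappa|\lesssim Hf$. The next two bounds follow from $\kappa=-ER_{HZ}$ and (5). The last follows from $f_H'''=f_H'-\phi_H'$. ∎

## 3. Lower Bounds

Both constructions use two components, with zero intercepts and unit scales. For $g>2$, split a component of largest weight into $g-1$ equal copies, which preserves A2. The copies can be made distinct by arbitrarily small changes of the intercepts.

### 3.1. Selection of Relevant Groups

**Theorem 1.** *Under A1–A4 there is $c>0$ such that $\mathcal E(t)\ge1/4$ whenever $t\le c\tau$.*

**Proof.** As in [11] [12], we bound the second moment of a likelihood ratio against a law that does not depend on the hidden direction.

Let $s_0=(q-1)m$. Fix $\beta^\circ$ with norm 2 in each of the first $q-1$ groups and zero elsewhere. Draw $v$ uniformly from the sphere of radius $R=c_1(s_0/n)^{1/3}$ in these $s_0$ coordinates, with $v=0$ if $q=1$. For $k$ among the other $K'=K-q+1$ groups, draw $w$ independently and uniformly from the sphere of radius $t$ in group $k$.

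Use the slopes $\beta^\circ\pm(v+w)$ with equal weights. They satisfy A3, and $S=\{1,\dots,q-1,k\}$. Subtract $x^{\mathrm T}\beta^\circ$ from $y$, and let $P_k$ be the law of the sample, averaged over $v$ and $w$.

Put $H^2=R^2+t^2\le1$. Under $Q$, let $y$ have density $f_H$ and be independent of $x$. For $u=v+w$, the likelihood ratio of one observation is

$$\Lambda_u=\frac{f(y-u^{\mathrm T}x)+f(y+u^{\mathrm T}x)}{2f_H(y)}.$$

For fixed $y$, this is an even function of the standard normal variable $u^{\mathrm T}x/H$, with mean one. The numerator differs from $2f(y)$ by two remainders of the form in (5), so $\operatorname{Var}_Q\Lambda_u\lesssim H^3$. The Hermite expansion has no linear term. Hence, for an independent copy $u'$,

$$E_Q\Lambda_u\Lambda_{u'}\le1+CH^3(u^{\mathrm T}u'/H^2)^2.$$

Write $u^{\mathrm T}u'=R^2\xi+t^2\xi'$, where $\xi$ and $\xi'$ are independent inner products of uniform unit vectors in dimensions $s_0$ and $m$. Then

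$$1+\chi^2(P_k,Q^n)\le E\exp\big(2Cc_1^3s_0\xi^2\big)\;E\exp\big(2Cnt^4H^{-1}\xi'^2\big).\tag{7}$$

If $s_0\ge L$, then $H\ge R\ge c_1h/2$, so $nt^4/H\le2c^4L/c_1$. If $s_0<L$, then $nh^3\le3L$, so $nt^4/H\le nt^3\le3c^3L$.

In dimension $d$, the even moments of such an inner product are at most those of $N(0,1/d)$. Also $L\xi'^2\le m\xi'^2+\log K$. Choosing first $c_1$ and then $c$ small, we make (7) at most $1.1K^{0.005}\le1.1K'^{\,0.01}$.

Let $A_k$ be the event that a selector returns $\{1,\dots,q-1,k\}$. These events are disjoint and $K'\ge2$. Two applications of the Cauchy–Schwarz inequality give

$$\frac1{K'}\sum_kP_k(A_k)\le\big(1.1K'^{-0.99}\big)^{1/2}<\frac34.\qquad∎$$

### 3.2. Selection within Components

Matching moments is the usual route to lower bounds for smooth mixtures [9] [10]. For Laplace errors, the kink limits this argument to the scale $n^{-1/3}$. The next lemma shows that unknown common coefficients remove that limit. Its proof transfers a shift of the kink in one observation to a shift of those coefficients.

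**Lemma 2.** *Let $1\le s_0\le n$, $H=(s_0/n)^{1/2}$ and $\epsilon_n=\sqrt n\,t^3H^{-3/2}\le1$. Let $\mu_0,\mu_1$ be probability measures on $[0,4]$ with the same first two moments. For $\lambda\in[0,1]$, let $P_\lambda$ be the law of $(x_i,z_i,y_i)_{i\le n}$, where*

$$y_i=x_i^{\mathrm T}\gamma+r_i,\qquad r_i=ta_iz_i+\varepsilon_i.\tag{8}$$

*Here $\gamma\sim N(\gamma^\circ,I_{s_0}/n)$, $x_i\sim N(0,I_{s_0})$, $z_i\sim N(0,1)$, $a_i\sim(1-\lambda)\mu_0+\lambda\mu_1$ and $\varepsilon_i\sim f$ are all independent. Then $\mathrm{TV}(P_0,P_1)\lesssim\epsilon_n^{1/2}$, uniformly in $\gamma^\circ$.*

**Proof.** *Step 1: the derivative in $\lambda$.* Let $\nu=\mu_1-\mu_0$, which annihilates polynomials of degree at most 2. Let $\Pi$ be the density of $\gamma$, and $F_i$ the density of $r_i$ given $z_i$. Given the covariates, the responses have density $\int\Pi(\gamma)\prod_iF_i(y_i-x_i^{\mathrm T}\gamma)\,d\gamma$. Its derivative in $\lambda$ is

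$$\sum_i\iint f(y_i-x_i^{\mathrm T}\gamma-taz_i)\,\Pi(\gamma)\prod_{j\ne i}F_j(y_j-x_j^{\mathrm T}\gamma)\,d\gamma\,\nu(da).$$

Call $i$ *good* if $\|x_i\|^2\ge s_0/2$ and $4t|z_i|\le H$. For good $i$, we have $F_i\ge f/e$, and the vector $u_{ia}=taz_ix_i/\|x_i\|^2$ has norm at most $\sqrt{2/n}$.

In each good summand write $f=f_H+\kappa$. In the part containing $\kappa$, replace the integration variable $\gamma$ by $\gamma-u_{ia}$. The derivative becomes the integral over $\gamma$ of the joint density times $\sum_i(A_i+B_i)$. For good $i$,

$$A_i=\frac{\int f_H(r_i-taz_i)\,\nu(da)}{F_i(r_i)},\qquad B_i=\frac{\kappa(r_i)}{F_i(r_i)}\int\frac{\Pi(\gamma-u_{ia})}{\Pi(\gamma)}\prod_{j\ne i}\frac{F_j(r_j+x_j^{\mathrm T}u_{ia})}{F_j(r_j)}\,\nu(da).\tag{9}$$

For the other $i$, $B_i=0$ and $A_i$ has $f$ in place of $f_H$. Thus

$$2\,\mathrm{TV}(P_0,P_1)\le\int_0^1E_\lambda\Big|\sum_iA_i+\sum_iB_i\Big|\,d\lambda.\tag{10}$$

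It suffices to show that both sums have second moment $O(\epsilon_n)$.

*Step 2: the terms $A_i$.* These are independent and centered. For good $i$, Taylor's formula with third-order remainder and (6) give $E(A_i^2\mid x_i,z_i)\lesssim(t|z_i|)^6H^{-3}$. For the other $i$, (5) gives the bound $C(t|z_i|)^3e^{C|z_i|}$.

The indicator that $i$ is not good is at most $(4t|z_i|/H)^3+1\{\|x_i\|^2<s_0/2\}$. The last event has probability at most $8/s_0$. Since $nH\ge1$,

$$E\Big(\sum_iA_i\Big)^2\lesssim\frac{nt^6}{H^3}+\frac{nt^3}{s_0}=\epsilon_n^2+\frac{\epsilon_n}{\sqrt{nH}}\lesssim\epsilon_n.$$

*Step 3: the terms $B_i^2$.* For $N\le n$ and fixed $u,u'$ of norm at most $\sqrt{2/n}$, define

$$\Gamma_N(u,u')=e^{nu^{\mathrm T}u'}\left(E\frac{F_1(r_1+x_1^{\mathrm T}u)F_1(r_1+x_1^{\mathrm T}u')}{F_1(r_1)^2}\right)^N.$$

The first factor equals $E[\Pi(\gamma-u)\Pi(\gamma-u')/\Pi(\gamma)^2]$. Expand both shifted densities as in Lemma 1, and use $\int F_1'=\int R_d=0$ together with (5). The expectation in parentheses is $1+Ju^{\mathrm T}u'+O((\|u\|+\|u'\|)^3)$, where $J=E(F_1'/F_1)^2(r_1)\le1$. Therefore

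$$\Gamma_N(u,u')=\exp\{(n+NJ)u^{\mathrm T}u'\}+O\big(n(\|u\|+\|u'\|)^3\big).\tag{11}$$

For good $i$,

$$E(B_i^2\mid x_i,z_i)=\int\frac{\kappa^2}{F_i}\;\iint\Gamma_{n-1}(u_{ia},u_{ia'})\,\nu(da)\nu(da').$$

The exponent in (11) is $aa'$ times a number of order $(tz_i/H)^2\le1$. The first three terms of its exponential series integrate to zero. By (6), the conditional expectation is at most

$$CH^3\{(t|z_i|/H)^6+(t|z_i|/H)^3n^{-1/2}\}.$$

Hence $\sum_iEB_i^2\lesssim\epsilon_n^2+\sqrt n\,t^3\lesssim\epsilon_n$.

*Step 4: the terms $B_iB_j$.* Let $i\ne j$ be good. Since $\int\kappa=0$, (5) and (6) give

$$G_i(d):=\int\frac{\kappa(r)F_i(r+d)}{F_i(r)}\,dr=b_id+O(Hd^2),\qquad|b_i|\le H^2.$$

Write $u=u_{ia}$ and $u'=u_{ja'}$. Then

$$E(B_iB_j\mid x_i,z_i,x_j,z_j)=\iint G_i(x_i^{\mathrm T}u')\,G_j(x_j^{\mathrm T}u)\,\Gamma_{n-2}(u,u')\,\nu(da)\nu(da').$$

Put $T=t(|z_i|+|z_j|)\le H$ and $W=|x_i^{\mathrm T}x_j|/s_0$. The arguments of $G_i$ and $G_j$ are $O(TW)$. By (11), $|\Gamma_{n-2}-1|\lesssim(T/H)^2(W+n^{-1/2})$. The integrand therefore equals

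$$b_ib_j(x_i^{\mathrm T}u')(x_j^{\mathrm T}u)+O\big(H^3T^3W^2(1+W)^2(W+n^{-1/2})\big).$$

The first term is proportional to $aa'$ and integrates to zero. The variables $T$ and $W$ are independent, and $EW^l\lesssim s_0^{-l/2}$ for each fixed $l$. Thus $|EB_iB_j|\lesssim H^3t^3s_0^{-3/2}=t^3n^{-3/2}$. The sum over $i\ne j$ is $O(\sqrt n\,t^3)=O(\epsilon_n)$, and (10) finishes the proof. ∎

**Theorem 2.** *Under A1–A4 there is $c>0$ such that $\mathcal E^*(t)\ge1/4$ whenever $t\le c(\tau\vee\rho)$.*

**Proof.** Theorem 1 covers $t\le c\tau$. If $q=1$, then $\rho\le\tau$. So let $q\ge2$ and $t\le c\rho$, and put $s_0=(q-1)m\ge s/2$.

Apply Lemma 2 with $x_i$ the covariates of the first $q-1$ groups and $z_i$ one covariate of group $q$. All other coefficients are zero. Take

$$\mu_0=\tfrac13\delta_0+\tfrac23\delta_3,\qquad\mu_1=\tfrac23\delta_1+\tfrac13\delta_4.$$

Both have mean 2 and second moment 6. Since $\epsilon_n\lesssim c^3$, we have $\mathrm{TV}(P_0,P_1)\le1/4$ for small $c$.

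Under $P_0$, some component omits group $q$. Under $P_1$, none does. Every selector thus has average error probability at least $3/8$. As all coordinates of $\gamma^\circ$ tend to infinity, the prior probability of A3 tends to one, which proves the claim. ∎

The set $S$ is the same under these two hypotheses, so the bound $\rho$ holds even when the relevant groups are revealed. The supports differ in a single coordinate, so the bound also applies to selection within groups.

## 4. Upper Bounds

Fix $\eta\in(0,1)$. "With high probability" means with failure probability at most a small fixed fraction of $\eta$. We split the sample into six parts of equal size and use a fresh part at each stage. Writing $n$ for the size of a part changes only constants. The selectors may use $g,\pi_0,B,q$ and $t$.

### 4.1. Local Moments

Gaussian integration by parts has been used to obtain moments of mixture regressions [16], and Fourier moments of residuals to locate their components [17]. We combine these ideas with a small bandwidth.

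Take a center $\mathbf c=(a,b)$, a bandwidth $H\le1$, and residuals $r_i=y_i-a-x_i^{\mathrm T}b$. Let $\psi$ be a real Schwartz function with a Schwartz antiderivative $\psi^{(-\ell)}$ of order $\ell$. For a unit vector $u$, set

$$\hat M_\ell(u)=\frac{H^{\ell-2}}n\sum_i\psi^{(-\ell)}(r_i/H)\,\mathrm{He}_\ell(u^{\mathrm T}x_i),\tag{12}$$

where $\mathrm{He}_\ell$ is the monic Hermite polynomial for $N(0,1)$. Integration by parts shows that its mean is

$$M_\ell(u)=\sum_j\omega_j\{u^{\mathrm T}(\beta_j-b)\}^\ell,\qquad\omega_j=\frac{\pi_j}{H^2}E\psi\Big(\frac{\alpha_j-a+x^{\mathrm T}(\beta_j-b)+\sigma_j\varepsilon}H\Big).\tag{13}$$

The weights $\omega_j$ do not depend on $\ell$ or $u$.

Given $x_i$, the residual has density at most $B/2$. For $\ell\le2$, the $d$th absolute moment of a summand in (12) is therefore at most $d!\,C^dH$. Bernstein's inequality [18] gives

$$P\big(|\hat M_\ell(u)-M_\ell(u)|>CH^{\ell-2}\sqrt{Hz/n}\big)\le2e^{-z},\qquad0<z\le nH.\tag{14}$$

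Let $U$ be the set of unit vectors supported on at most two groups. The errors for $\ell=1,2$ are linear and quadratic forms in $u$. They are controlled by $1/4$-nets with at most $K^29^{2m}$ points in total. For $(L/n)^{1/3}\le H\lesssim h$ we obtain

$$\sup_{u\in U}|\hat M_\ell(u)-M_\ell(u)|\lesssim H^{\ell-2}\sqrt{HL/n}\lesssim H^{\ell-2}\min(\tau^2,H^2),\qquad\ell\le2.\tag{15}$$

The failure probability is at most a small multiple of $\eta/K$. For one fixed $u$, Chebyshev's inequality gives, with high probability,

$$|\hat M_\ell(u)-M_\ell(u)|\lesssim H^{\ell-3/2}n^{-1/2},\qquad\ell\le3.\tag{16}$$

Our first kernel is $\psi_*=-\varphi''$, where $\varphi(z)=e^{-z^2/2}$. The identity $f-f''=\delta_0$ gives

$$\omega_j=\pi_j\sigma_j^{-2}\{G_j+O(H)\},\qquad e^{-\|\theta_j-\mathbf c\|^2/(2H^2)}\le G_j\le\frac H{\|\theta_j-\mathbf c\|},\tag{17}$$

where $G_j=E\varphi\big((\alpha_j-a+x^{\mathrm T}(\beta_j-b))/H\big)$. The lower bound is Jensen's inequality. The upper bound follows by evaluating the Gaussian integral and using $e^{-z}\le(1+z)^{-1}$.

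Hence there are positive constants $c_*,h_*,A$, with $A\ge2$, such that for $H\le h_*$,

$$M_0\ge3c_*\ \text{ if }\operatorname{dist}(\mathbf c,\Theta)\le H,\qquad M_0\le c_*\ \text{ if }\operatorname{dist}(\mathbf c,\Theta)\ge AH.\tag{18}$$

We *accept $\mathbf c$ at scale $H$* if $\hat M_0\ge2c_*$, and call this test *accurate* if $|\hat M_0-M_0|<c_*$. By (14), a given test is inaccurate with probability at most $2e^{-cnH^3}$.

### 4.2. Selection of Relevant Groups

**Lemma 3.** *Assume A1–A4 and $t\ge(L/n)^{1/3}$. One can construct at most $g$ centers, with slopes obeying A3, whose Hausdorff distance from $\Theta$ is at most $C_2h$ with high probability. Here $C_2\ge1$ is a constant.*

**Proof.** Put $H_i=2^{-i}h_*$ for $0\le i\le I$, where $I$ is the last index with $H_I\ge C_1h$ and $C_1$ is large. Let $\mathcal N_i$ be a maximal $H_i$-separated subset of $\{(a,b):b\text{ obeys A3}\}$. Let $N_0$ consist of the points of $\mathcal N_0$ accepted at scale $H_0$. For $i\ge1$, let $N_i$ consist of the points of $\mathcal N_i$ that lie within $3H_i$ of $N_{i-1}$ and are accepted at scale $H_i$.

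Suppose that all tests at level 0 are accurate, as are those at level $i\ge1$ for points within $(2A+3)H_i$ of $\Theta$. By (18) and induction, every $\theta_j$ is within $H_i$ of $N_i$, and every point of $N_i$ is within $AH_i$ of $\Theta$. A maximal subset of $N_I$ with mutual distances greater than $2AH_I$ then has the required properties.

It remains to check accuracy. For a class of sets of VC dimension $V$, empirical probabilities have uniform error at most $C\sqrt{(V+z)/n}$ with probability at least $1-e^{-z}$ [18]. Apply this to half-spaces in $y$ and $q$ groups of covariates, and take a union bound over at most $K^q$ choices of groups. Since $\psi_*$ has bounded variation, all errors at level 0 are $O(\sqrt{qL/n})$. This is less than $c_*$ by A4.

At level $i\ge1$, a point within $(2A+3)H_i$ of $\theta_j$ has at most $\min(q,CH_i^2/t^2)$ nonzero groups outside $S_j$. It therefore lies in one of at most $(K+1)^{CH_i^2/t^2}$ subspaces of dimension at most $2s+1$. By a volume bound, the logarithm of the number of such points in $\mathcal N_i$ is at most

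$$C\big(s+H_i^2L/t^2\big)\le C\big(nh^3+nhH_i^2\big)\le2CnH_i^3/C_1.$$

For large $C_1$, the total failure probability at these levels is at most $2g\sum_ie^{-cnH_i^3/2}$. This is small because $nH_I^3\ge C_1^3$. ∎

**Theorem 3.** *Under A1–A4 there is $C$ such that $\mathcal E(t)\le\eta$ for $t\ge C\tau$, and $\mathcal E^*(t)\le\eta$ for $t\ge Ch$.*

**Proof.** Two slopes that obey A3 and are less than $t$ apart have the same group support. So for $t>C_2h$, the supports of the centers in Lemma 3 form exactly $\mathcal S$.

For the first claim, consider group $k$. If some center has $\|b^{[k]}\|>C_2h$, then $k\in S$, and we select it. Otherwise, set block $k$ of every center to zero. Each $\theta_j$ is then within $H=2C_2h$ of a modified center.

At each modified center, compute $\hat M_2(u)$ with kernel $\psi_*$ and bandwidth $H$, for all unit vectors $u$ in group $k$. Its mean is $\sum_j\omega_j(u^{\mathrm T}\beta_j)^2$, which vanishes if $k\notin S$.

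If $k\in S$, choose $j$ to maximize $\|\beta_j^{[k]}\|$, let $u$ point along that block, and use the center nearest to $\theta_j$. By (17), $\omega_j\ge c$ and all other weights are at least $-CH$. Thus $M_2(u)\gtrsim t^2$.

By (15) and a union bound, all estimation errors are at most $C'\tau^2$ with high probability. We select $k$ when one of its statistics exceeds $C'\tau^2$. For $t\ge C\tau$, this recovers $S$. ∎

### 4.3. Selection within Two Components

**Theorem 4.** *Under A1–A4 with $g=2$, there is $C$ such that $\mathcal E^*(t)\le\eta$ whenever $t\ge C(\tau\vee\rho)$.*

**Proof.** Compute the centers of Lemma 3 and the set $\hat S$ of Theorem 3. Further statistics are specified below, in cases determined by the data alone.

Call a parameter satisfying A2 and A3 *compatible* if all the stated high-probability conclusions hold when it is treated as the truth. The true parameter is compatible with probability at least $1-\eta$. We return $\mathcal S(\Psi)$ for a compatible $\Psi$.

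Put $\|v\|_*=\max_k\|v^{[k]}\|$. We show that the slope sets of any two compatible parameters $\Psi,\Psi'$ are within $O(\tau+\rho)$ in Hausdorff distance for this norm. By A3, this forces $\mathcal S(\Psi)=\mathcal S(\Psi')$. The decision regions are then disjoint analytic sets, so the rule has a Borel version.

*Step 1: two observations.* For $u\in U$ and a center $(a,b)$, write

$$z_j=u^{\mathrm T}(\beta_j-b),\qquad Z=\{z_1,z_2\},\qquad d=|z_1-z_2|,$$

and use primes for $\Psi'$. For $P(z)=(z-\zeta_1)(z-\zeta_2)$, (15) gives

$$\Big|\sum_j\omega_jP(z_j)-\sum_j\omega_j'P(z_j')\Big|\lesssim\tau^2\Big(1+\frac{|\zeta_1|}H\Big)\Big(1+\frac{|\zeta_2|}H\Big).\tag{19}$$

We often use $P_0(z)=(z-z_1')(z-z_2')$, for which the second sum vanishes.

Next, if $Z$ and $Z'$ are within $\delta$ for every $u\in U$, then the slope sets are within $3\delta$ in $\|\cdot\|_*$. Otherwise, after relabeling, there are single-group unit vectors $u_j$ with $u_j^{\mathrm T}(\beta_1-\beta_j')>3\delta$ for $j=1,2$. One of $u_1$, $u_2$ and the normalization of $u_1+u_2$ then separates $\beta_1$ from both $\beta_j'$ by more than $\delta$.

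*Step 2: distant components.* Suppose there are two centers more than $C_3h$ apart, where $C_3$ is large. Each is within $H=C_2h$ of a different component, for both parameters. Compute the moments of order at most 2 at both centers, with kernel $\psi_*$.

By (17), the $2\times2$ matrix of weights has diagonal entries of order one and small off-diagonal entries. Its inverse is therefore bounded. The values $P_0(z_j)$ do not depend on the center. At either center, the roots of $P_0$ have sizes at most $H$ and $H+d'$. So (19) gives $|P_0(z_j)|\lesssim\tau^2(1+d'/H)$.

With $\delta=\operatorname{dist}(z_j,Z')$, we also have $|P_0(z_j)|\ge\delta\max(\delta,d'/2)$. Hence $\delta\lesssim\tau+\tau^2/H\lesssim\tau$. Symmetry and Step 1 settle this case.

*Step 3: a better center and a bandwidth.* In the remaining case, $\Delta=\|\theta_1-\theta_2\|\lesssim h$. Take any center and set its blocks outside $\hat S$ to zero, obtaining $\mathbf c^0=(a^0,b^0)$. With fresh residuals $r_i$ at $\mathbf c^0$, put

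$$\mathbf c=(a,b)=\mathbf c^0+\frac1n\sum_ir_i\,(1,x_{i,\hat S}),$$

where $x_{i,\hat S}$ is $x_i$ with its blocks outside $\hat S$ set to zero.

When $\hat S=S$, the conditional mean of $\mathbf c$ is $\bar\theta=(\bar\alpha,\bar\beta)=\pi_1\theta_1+\pi_2\theta_2$. Its variance in each direction is $O(1/n)$. With $v=\beta_1-\beta_2$, we have with high probability

$$\|\mathbf c-\bar\theta\|\lesssim\sqrt{s/n},\qquad|v^{\mathrm T}(b-\bar\beta)|\lesssim\|v\|/\sqrt n,\qquad\sup_{u\in U}|u^{\mathrm T}(b-\bar\beta)|\lesssim\sqrt{L/n}.\tag{20}$$

The first two bounds follow from Chebyshev's inequality. For the third, the projection of $b-\bar\beta$ on the span of $\beta_1-b^0$ and $\beta_2-b^0$ has mean square $O(1/n)$. Given the residuals, the orthogonal part is centered Gaussian with covariance at most $n^{-2}\sum_ir_i^2\,I$. A Gaussian tail bound over the nets used in (15) applies to it.

Let $H_{\min}=C_4\{(s/n)^{1/2}+(L/n)^{1/3}\}$, with $C_4$ large enough that $\|\mathbf c-\bar\theta\|\le H_{\min}/4$. Test $\mathbf c$ at the scales $2^iH_{\min}\le h_*$, $i\ge0$, and let $\hat H$ be the smallest accepted scale. For large $C_4$, all these tests are accurate with high probability. We have

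$$\pi_0\Delta-H_{\min}/4\le\operatorname{dist}(\mathbf c,\Theta)\le\Delta+H_{\min}/4.$$

By (18), $\hat H$ exists and

$$\Delta\lesssim\hat H\lesssim h,\qquad\text{with }\Delta\ge\hat H/3\text{ if }\hat H>H_{\min}.\tag{21}$$

Put $H=C_5\hat H$. For large $C_5$ and $C_0$, the vectors

$$\xi^{(j)}=\Big(\frac{\alpha_j-a}H,\ \frac{\|\beta_j-b\|^2}{2H^2},\ \frac{H^2}{\sigma_j^2}\Big)$$

lie in any prescribed neighborhood of zero.

*Step 4: four kernels.* For $l=0,1,2,3$, take $\psi_l(z)=\operatorname{Re}\int\chi_l(\zeta)e^{\mathrm i\zeta z}d\zeta$, with complex $\chi_l\in C_c^\infty(1,2)$. These kernels have Schwartz antiderivatives of every order. The weights in (13) become $\omega_{lj}=\pi_j\sigma_j^{-2}\Phi_l(\xi^{(j)})$, where

$$\Phi_l(\xi)=\operatorname{Re}\int\chi_l(\zeta)\,\frac{e^{\mathrm i\zeta\xi_1-\zeta^2\xi_2}}{\zeta^2+\xi_3}\,d\zeta.$$

At $\xi=0$, the fraction and its three partial derivatives are $\zeta^{-2}$, $\mathrm i\zeta^{-1}$, $-1$ and $-\zeta^{-4}$. These functions are linearly independent over $\mathbb R$. Choose the $\chi_l$ to be a dual system.

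Then $\Phi_0(0)=1$, and $(\Phi_1,\Phi_2,\Phi_3)/\Phi_0$ has the identity as its derivative at zero. This map is bi-Lipschitz near zero. Consequently $\omega_{0j}\asymp1$, $|\omega_{lj}|\lesssim1$, and

$$D:=\max_l|\omega_{01}\omega_{l2}-\omega_{02}\omega_{l1}|\gtrsim\|\xi^{(1)}-\xi^{(2)}\|.\tag{22}$$

Compute the moments of order at most 2 at $(\mathbf c,H)$ for all four kernels.

*Step 5: the case $\hat H>H_{\min}$.* By (21), $\Delta\asymp H$ for both parameters. Direct expansion gives

$$\|\beta_1-b\|^2-\|\beta_2-b\|^2=(\pi_2-\pi_1)\|v\|^2-2v^{\mathrm T}(b-\bar\beta).$$

Either $|\alpha_1-\alpha_2|\ge\Delta/2$ or $\|v\|\ge\Delta/2$. In both cases, (20) and (22) yield $|\pi_1-\pi_2|\lesssim D+1/(H\sqrt n)$. Since $z_1+z_2=(\pi_2-\pi_1)u^{\mathrm T}v-2u^{\mathrm T}(b-\bar\beta)$ and $d\lesssim H$,

$$|z_1+z_2|\lesssim Dd+\tau.\tag{23}$$

Also, (19) for the four kernels and Cramer's rule give $D|P_0(z_j)|\lesssim\tau^2$.

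Suppose $Dd\ge C_6\tau$ with $C_6$ large. Then $d\ge8\tau$ and $|P_0(z_j)|\le\tau d/2$. Each $z_j$ is thus within $d/4$ of $Z'$, and the two nearest points are different. The farther point of $Z'$ is at least $3d/4$ from $z_j$, so the nearer one is within $\tau$. Thus $Z$ and $Z'$ are within $\tau$. The same holds if $D'd'\ge C_6\tau$.

Otherwise, (23) gives $|z_1+z_2|+|z_1'+z_2'|\lesssim\tau$. For the kernel $\psi_0$, the set $Z$ is then within $O(\tau)$ of $\{\pm(M_2/M_0)^{1/2}\}$, and likewise for $Z'$. By (15), $|M_2/M_0-M_2'/M_0'|\lesssim\tau^2$. So $Z$ and $Z'$ are again within $O(\tau)$, and Step 1 applies.

*Step 6: the case $\hat H=H_{\min}$.* Use only the kernel $\psi_0$. Let $\hat u$ maximize $\hat M_0\hat M_2(u)-\hat M_1(u)^2$ over single-group unit vectors. By (15), this criterion is uniformly within $O(\tau^2)$ of $\omega_{01}\omega_{02}(u^{\mathrm T}v)^2$. Thus $|u^{\mathrm T}v|\le|\hat u^{\mathrm T}v|+C\tau$ for every such $u$.

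Choose $|\lambda|\le1$ so that $w=u-\lambda\hat u$ satisfies $|w^{\mathrm T}v|\lesssim\tau$. The vector $w$ has norm at most 2 and involves at most two groups, so (19) applies to it by homogeneity. Take $P(z)=\{z-w^{\mathrm T}(\beta_1-b)\}^2$. All weights are positive and of order one, so $|w^{\mathrm T}(\beta_j-\beta'_{j'})|\lesssim\tau$ for all $j,j'$. Taking the supremum over $u$ gives

$$\|\beta_j-\beta'_{j'}\|_*\le|\hat u^{\mathrm T}(\beta_j-\beta'_{j'})|+C\tau.\tag{24}$$

Only the direction $\hat u$ remains. On the last part of the sample, compute its moments of order at most 3, so that (16) holds. Let $\delta=\operatorname{dist}(z_1,Z')$ in this direction. All four points have size $O(H)$.

If $d\ge\delta/2$, apply (16) to the polynomial $P_0(z)(z-z_2)$. It vanishes at $z_2,z_1',z_2'$, so $\delta^3\lesssim H^{3/2}n^{-1/2}$.

If $d<\delta/2$, then $P_0$ has the same sign at $z_1$ and $z_2$. Applying (16) to $P_0$ gives $\delta^2\lesssim H^{1/2}n^{-1/2}$. Since $\delta\lesssim H$, the same bound on $\delta^3$ follows.

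In both cases,

$$\delta\lesssim H_{\min}^{1/2}n^{-1/6}\lesssim\rho+L^{1/6}n^{-1/3}\lesssim\rho+\tau.$$

The other three points are treated in the same way, and (24) completes the proof. ∎

## 5. Conclusion

Under A1–A4, Theorems 1 and 3 show that the threshold for finding the relevant groups has order $\tau$ for every fixed $g\ge2$. Theorems 2 and 4 show that the threshold for componentwise selection has order $\tau\vee\rho$ when $g=2$. No logarithmic gap remains in either result. The lower bounds apply to every method, so they limit any uniform version of the selection property in [4]. They do not conflict with consistency at a fixed parameter.

For $g\ge3$, we have only placed the componentwise threshold between constant multiples of $\tau\vee\rho$ and $h$. These agree in order when $s\lesssim L$. Our selectors also rely on a known Gaussian design and search over large nets. We have not shown that the adaptive sparse group Lasso, or any polynomial-time method, attains the thresholds.
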